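# Polynomial complexity without self-concordance: secant interior point algorithms for convex programs with regular curvature

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove polynomial complexity bounds for quasi-Newton interior point algorithms on a class of convex programs whose logarithmic barrier need not be self-concordant. The functions are required to be $K$-regular: their mean curvature on an initial part of a segment is at most $K$ times their mean curvature on the whole segment. Every convex polynomial of degree at most $2k$ is $k^2$-regular. For $n$ variables confined to a given box and $m$ constraints, a BFGS algorithm reaches accuracy $\varepsilon$ in optimality and feasibility after $O(K^3n\sqrt{n+m}\,L)$ evaluations of first derivatives, where $L$ is logarithmic in $1/\varepsilon$ and in the size of the data. No feasible point, constraint qualification or strong convexity is needed. A regularized variant with rank-one updates needs $O(K^3\sqrt{n(n+m)}\,L)$ evaluations, up to one more logarithmic factor. For a fixed $K$, no deterministic method can guarantee accuracy $1/n^2$ with fewer than $\lfloor n/2\rfloor$ evaluations, even if it is given exact Hessians.

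**Key-words:** BFGS update, convex polynomial programming, interior point algorithm, polynomial complexity, secant inequality, self-concordance, shift variable.

## 1 Introduction

We study the cost of solving

$$\min f(x),\qquad c(x)\ge0,\qquad x\in X, \tag{1.1}$$

where $f$ and $-c_{(1)},\dots,-c_{(m)}$ are convex $C^1$ functions on $\mathbb R^n$, $X$ is a box, and only first derivatives are available. Armand, Gilbert and Jan [1], following [2], combined the logarithmic barrier with BFGS approximations of the Hessian of the Lagrangian, and handled infeasibility with shift variables and an exact penalty. For a strongly convex Lagrangian and bounded penalty parameters, they proved superlinear convergence on each barrier problem. Their analysis does not bound the work needed to solve (1.1).

Newton's method offers no model for such a bound. Its polynomial theory rests on self-concordance or on closely related conditions [10, 15], and these fail for very simple data. The problem $\min\{x^4:1-x^2\ge0\}$ satisfies the convexity assumption of [1]. Yet for $\varphi=x^4/\mu-\log(1-x^2)$, the ratio $\varphi'''/(\varphi'')^{3/2}$ is of order $\mu^{-1/2}$ at $x=\sqrt\mu$.

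We show that secant information can take the place of self-concordance. The only structural assumption is the $K$-regularity of Definition 2.1. It is invariant under affine changes of variables and passes from the data to the Lagrangian. It holds for all convex polynomials, with $K$ quadratic in the degree. Let $V$ bound the variation of $f$ and the size of $c$ on $X$, and let $L=\log(2K(n+m)V/\varepsilon)$. In exact arithmetic, and given $K$, $V$ and $X$, we obtain three results.

- An algorithm using the BFGS formula, with undamped secant pairs of the Lagrangian, solves (1.1) to accuracy $\varepsilon$ with $O(K^3n\sqrt{n+m}\,L)$ evaluations and linear systems.
- A regularized algorithm, which keeps only the positive term of that formula, needs $O(K^3\sqrt{q(n+m)}\,L\log(2K(n+m)))$ of them. Here $1\le q\le n$, and $q$ is a given bound on the number of variables that enter nonlinearly.
- For fixed $K$, every deterministic method needs at least $\lfloor n/2\rfloor$ evaluations to reach accuracy $1/n^2$, even with exact Hessians. At that accuracy the second bound is therefore optimal up to logarithms when $m=O(n)$, and the square-root bounds of the self-concordant theory cannot extend to this class.

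The reason for these results is that a Hessian describes a function at one point only. A secant pair $(\delta,\gamma)$ with $\gamma^\top\delta$ of a prescribed size gives instead a slab that contains a whole level set of the Lagrangian. Each update then multiplies the determinant of the matrix by a fixed factor, while the squared diameter of the level set, measured by that matrix, grows only additively. This limits the number of updates.

The closest earlier work is that of Vladu [21], who builds on [4]. He obtains $\widetilde O(\sqrt{n\vartheta}\log(1/\varepsilon))$ gradient evaluations for well-conditioned linear optimization with a strongly self-concordant barrier of parameter $\vartheta$. Gondzio and Sobral [5] prove polynomial bounds for linear programs by alternating Newton and Broyden steps. Nonasymptotic results for unconstrained BFGS appear in [12, 17]. Under Lipschitz assumptions alone, the barrier bounds of [9] grow as a power of $1/\varepsilon$; see [8] for recent work on general convex problems. We know of no earlier polynomial bound for a Newton or quasi-Newton method applied to the logarithmic barrier of an arbitrary convex polynomial program. Cutting-plane methods solve every bounded convex program with $O(nL)$ evaluations [11, 20], and the ellipsoid method is the tool used for convex polynomials in [19]. We do not improve that general evaluation count.

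Several ingredients are borrowed. Determinant arguments for BFGS go back to Powell [16] and to Byrd and Nocedal [3]. Guo and Lewis [6] use BFGS updates as rescaling steps without a line search. Dilation along a difference of gradients is due to Shor [18], and proximal terms are combined with barriers in [13]. Regularity is a relative of the engulfing property of sections [7].

Our algorithms differ from that of [1], and we prove neither superlinear convergence nor the boundedness of its penalty parameters. Our class also omits some smooth convex functions, such as $e^t$ and $\max(0,t)^2$. The numerical constants are large and have not been optimized.

Section 2 describes regular functions, and Section 3 gives the inner iteration common to both algorithms. These are analyzed in Sections 4 and 5. Section 6 treats infeasible starting points and proves the lower bound.

## 2 Background

The norm $\|\cdot\|$ is Euclidean and $e$ is the vector of ones. For a positive semidefinite matrix $M$ and a set $S$, put $\|h\|_M^2=h^\top Mh$ and

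$$w_M(S)=\sup\{\|y-y'\|_M^2:\ y,y'\in S\}.$$

Constants hidden in $O(\cdot)$ are absolute. An *evaluation* returns $c$, its Jacobian $A$ and $\nabla f$ at one point. For a convex $C^1$ function $g$ on $\mathbb R^n$, write

$$D_g(x,y)=g(y)-g(x)-\nabla g(x)^\top(y-x),\qquad Q_g(x,y)=(\nabla g(y)-\nabla g(x))^\top(y-x),$$

so that $0\le D_g\le Q_g$.

**Definition 2.1** *Let $K\ge1$. A convex $C^1$ function $g$ is $K$-regular if*

$$Q_g(x,x+th)\le Kt^2\,Q_g(x,x+h)\qquad\text{for all }x,h\in\mathbb R^n,\ t\in[0,1].$$

**Proposition 2.2** *The $K$-regular functions include the affine functions, and are closed under nonnegative combinations and affine substitutions. Moreover:*

*(i) a convex polynomial of degree at most $2k$, $k\ge1$, is $k^2$-regular;*

*(ii) a $\kappa_1$-strongly convex function with a $\kappa_2$-Lipschitz gradient is $(\kappa_2/\kappa_1)$-regular;*

*(iii) $t\mapsto|t|^p$ is $2(p-1)$-regular for $p\ge2$.*

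**Proof.** The first sentence and (ii) follow from the definition. For a $C^2$ function it suffices to show that, on every segment, the maximum of the second derivative along the segment is at most $K$ times its mean.

In case (i), this second derivative is a polynomial that is nonnegative on $\mathbb R$. It is thus a sum of squares of polynomials $a$ of degree less than $k$. The $j$th orthonormal Legendre polynomial on $[0,1]$ is bounded by $\sqrt{2j+1}$. By the Cauchy-Schwarz inequality, $\max_{[0,1]}a^2\le k^2\int_0^1a^2$.

In case (iii), the mean of $|t|^{p-2}$ on an interval with largest modulus $a$ is at least $a^{p-2}/(2(p-1))$. □

**Lemma 2.3** *Suppose that $g$ is $K$-regular and let $\beta=1-1/(4K)$. For all $x,y,z,h,\delta$:*

*(i) $D_g(x,x+th)\le\frac12Kt^2Q_g(x,x+h)$ for $t\in[0,1]$;*

*(ii) $\frac9{16}Q_g(x,x+h)\le Q_g(x,x+\beta h)\le\beta\, Q_g(x,x+h)$;*

*(iii) $Q_g(x,y)\le4K\,(D_g(z,x)+D_g(z,y))$;*

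*(iv) if $\gamma=\nabla g(x+\delta)-\nabla g(x)$, then $|\gamma^\top h|\le Q_g(x,x+h)+2K\gamma^\top\delta$.*

**Proof.** We drop the subscript $g$. The function $p(t)=(\nabla g(x+th)-\nabla g(x))^\top h$ is nondecreasing, and $Q(x,x+th)=tp(t)$. Regularity, applied from each end of $[x,x+h]$, gives

$$(1-K(1-t))\,p(1)\le p(t)\le Kt\,p(1),\qquad t\in[0,1].$$

The upper bound integrates to (i). The lower bound at $t=\beta$ and the monotonicity of $p$ give (ii).

Integrating the lower bound over $[1-1/K,1]$ gives $Q\le2KD$. If $u$ is the midpoint of $[x,y]$, then

$$Q(x,y)=2Q(u,x)+2Q(u,y)\le4K\,(g(x)+g(y)-2g(u)).$$

The last bracket equals $D(z,x)+D(z,y)-2D(z,u)$, which proves (iii).

The function $D(x,\cdot)$ is convex and nonnegative, with gradient $\gamma$ at $x+\delta$. Hence

$$\gamma^\top v\le D(x,x+v)+\gamma^\top\delta\qquad\text{for all }v.$$

Taking $v=h$ gives the upper bound on $\gamma^\top h$. Now let $t=1/(2K)$. Regularity on $[x-th,x+h]$ gives $-p(-t)\le\frac12(p(1)-p(-t))$, that is, $-p(-t)\le p(1)$. Thus $D(x,x-th)\le tp(1)$, and $v=-th$ gives the lower bound. □

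## 3 Solving the barrier problem

In Sections 3 to 5 we consider a normalized problem

$$\min f(x),\qquad x\in F:=\{x\in\mathbb R^n:c(x)\ge0\}, \tag{3.1}$$

with $m$ constraints and optimal value $f^*$. Section 6 reduces (1.1) to this form. On $F^\circ:=\{c>0\}$, define the scaled barrier function

$$\varphi_\mu(x)=f(x)/\mu-\sum_{i=1}^m\log c_{(i)}(x).$$

**Assumptions 3.1** The functions $f$ and $-c_{(i)}$ are $K$-regular. The set $F$ contains a ball of radius $1/4$ and lies within distance $n$ of a given point $x_1\in F^\circ$. A number $\mu_1>0$ is given such that $f$ varies by at most $\mu_1$ on $F$ and $\|\nabla\varphi_{\mu_1}(x_1)\|\le1/n$.

We fix $\varepsilon\in(0,\mu_1]$ and set

$$L_1=\log\frac{2K(n+m)\mu_1}{\varepsilon},\qquad\theta=\frac1{16\sqrt m},\qquad M_1=\frac{I}{4n^2}.$$

Then $w_{M_1}(F)\le1$. Since $F$ contains a ball of radius $1/4$,

$$M\preceq4\tau^{-2}w_M(S)\,I\qquad\text{whenever $S$ contains a translate of $\tau F$.} \tag{3.2}$$

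### 3.1 The barrier function

For $x\in F^\circ$, let $C=\operatorname{diag}c(x)$ and $G=A(x)^\top C^{-2}A(x)$, and put

$$\ell_x(y)=f(y)/\mu-\sum_i c_{(i)}(y)/c_{(i)}(x),\qquad D_x(y)=D_{\ell_x}(x,y).$$

The function $\mu\ell_x$ is the Lagrangian with multiplier $\mu C^{-1}e$. It is $K$-regular, and $\nabla\ell_x(x)=\nabla\varphi_\mu(x)$. With $\rho_i=c_{(i)}(y)/c_{(i)}(x)$, the definitions give

$$\frac{f(y)-f(x)}\mu=\nabla\varphi_\mu(x)^\top(y-x)+D_x(y)+\sum_i(\rho_i-1). \tag{3.3}$$

If $y\in F^\circ$ and $\omega(\rho)=\rho-1-\log\rho$, then

$$E_x(y):=\varphi_\mu(y)-\varphi_\mu(x)-\nabla\varphi_\mu(x)^\top(y-x)=D_x(y)+\sum_i\omega(\rho_i). \tag{3.4}$$

**Lemma 3.2** *Let $x\in F^\circ$ and $y=x+h$. If $y\in F^\circ$ and $E=E_x(y)$, then*

*(i) $\|h\|_G\le\sqrt{2E}+2E$;*

*(ii) $|(f(y)-f(x))/\mu-\nabla\varphi_\mu(x)^\top h|\le\sqrt{2mE}+2E$;*

*(iii) $E\le1$ implies $\rho_i\ge1/7$ for all $i$.*

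*Conversely,*

*(iv) if $\|h\|_G\le\frac14$ and $D_x(y)\le\frac14$, then $y\in F^\circ$ and $E_x(y)\le\frac32D_x(y)+2\|h\|_G^2$.*

**Proof.** By concavity, $C^{-1}A(x)h=\rho-e+a$, with $a\ge0$ and $\|a\|\le\sum_ia_i\le D_x(y)$. The inequality $\omega(\rho)\ge(\rho-1)^2/(2\max(1,\rho))$ implies

$$|\rho_i-1|\le\sqrt{2\omega(\rho_i)}+2\omega(\rho_i).$$

With (3.3) and (3.4), this gives (i) and (ii). Point (iii) holds because $\omega(1/7)>1$.

In case (iv), $\|\rho-e\|\le\|h\|_G+D_x(y)\le\frac12$, so $y\in F^\circ$. Since $\omega(\rho)\le(\rho-1)^2$ for $\rho\ge\frac12$, the sum in (3.4) is at most $2\|h\|_G^2+\frac12D_x(y)$. □

### 3.2 Algorithm S$_\mu$

Given $x\in F^\circ$, a positive definite matrix $M$ and a vector $r$, define

$$g=\nabla\varphi_\mu(x)-r,\qquad d=-(M+G)^{-1}g,\qquad\nu=\|d\|_{M+G}. \tag{3.5}$$

For $r=0$, $d$ is the primal direction of [1] with zero shifts, multiplier $\mu C^{-1}e$ and matrix $\mu M$. The following iteration returns either a displacement or a secant pair. It is used only when $\nu>0$, and it depends on a scale $\Delta\ge1$. In it, $\gamma$ always denotes $\nabla\ell_x(x+\delta)-\nabla\ell_x(x)$ for the current $\delta$. The point $x+\delta$ need not be feasible.

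**ALGORITHM S$_\mu$** (one iteration)

1. Let $\delta$ be the positive multiple of $d$ with $\|\delta\|_M^2=10\Delta$.
2. If $\gamma^\top\delta<20\Delta$, return the displacement $h=d/(4K(1+\nu))$.
3. Otherwise, while $\gamma^\top\delta>40\Delta$, replace $\delta$ by $\beta\delta$. Return the pair $(\delta,\gamma)$.

By Lemma 2.3(ii), the loop is finite and a returned pair satisfies

$$20\Delta\le\gamma^\top\delta\le40\Delta.$$

**Proposition 3.3** *Suppose that Assumptions 3.1 hold. If Algorithm S$_\mu$ returns $h$, then $x+h\in F^\circ$ and*

$$\varphi_\mu(x+h)-r^\top h+\tfrac12\|h\|_M^2\le\varphi_\mu(x)-\frac{\nu^2}{8K(1+\nu)}.$$

**Proof.** Write $h=\alpha d$. As $\|h\|_{M+G}\le1/(4K)$, we have $h=t\delta$ with $t\le1$. Lemma 2.3(i) gives

$$D_x(x+h)\le10Kt^2\Delta=K\|h\|_M^2\le\tfrac1{16}.$$

By Lemma 3.2(iv), $x+h\in F^\circ$ and the left-hand side is at most $\varphi_\mu(x)-\alpha\nu^2+2K\alpha^2\nu^2$. Finally $2K\alpha\le\frac12$. □

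A returned pair is used in one of the updates

$$M_+=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}, \tag{3.6}$$

$$M_+=M+\frac{\gamma\gamma^\top}{\gamma^\top\delta}. \tag{3.7}$$

**Proposition 3.4** *Suppose that Assumptions 3.1 hold and that Algorithm S$_\mu$ returns $(\delta,\gamma)$.*

*(i) The ratio $\det M_+/\det M$ is at least $2$ for (3.6) and at least $3$ for (3.7). In both cases the iteration uses at most $2K\log(\det M_+/\det M)$ evaluations.*

*(ii) Let $S$ be a set containing $x$. If some $\hat x\in F^\circ$ satisfies $E_{\hat x}(x)\le1$ and $D_{\hat x}\le\Delta$ on $S$, then*

$$\frac{(\gamma^\top(y-y'))^2}{\gamma^\top\delta}\le2000K^2\Delta\qquad\text{for all }y,y'\in S.$$

**Proof.** After $j$ reductions in Step 3, $\gamma^\top\delta/\delta^\top M\delta\ge2\beta^{-2j}$. This quotient is the determinant ratio for (3.6). For (3.7) the ratio is

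$$1+\frac{\gamma^\top M^{-1}\gamma}{\gamma^\top\delta}\ge1+\frac{\gamma^\top\delta}{\delta^\top M\delta}.$$

In both cases its logarithm is at least $\log2+j/(2K)\ge(j+1)/(2K)$. This proves (i).

By Lemma 3.2(iii), the function $7\ell_{\hat x}-\ell_x$ is convex. For $y\in S$, Lemma 2.3(iii) therefore gives

$$Q_{\ell_x}(x,y)\le7Q_{\ell_{\hat x}}(x,y)\le56K\Delta.$$

Write $\gamma^\top\delta=s\Delta$. By Lemma 2.3(iv), $|\gamma^\top(y-x)|\le K\Delta(56+2s)$. Point (ii) follows, because $4(56+2s)^2/s<2000$ on $[20,40]$. □

## 4 Analysis of the BFGS algorithm

The first algorithm starts from $x=x_1$, $\mu=\mu_1$, $M=M_1$ and $W=1$. It always takes $r=0$ and $\Delta=1$.

**ALGORITHM B** for solving (3.1) (one iteration)

1. Compute $\nu$ by (3.5).
2. If $\nu>1/(6\sqrt W)$, apply Algorithm S$_\mu$. If it returns $h$, set $x:=x+h$. If it returns a pair, update $M$ by the BFGS formula (3.6) and set $W:=W+2000K^2$.
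3. If instead $\nu\le1/(6\sqrt W)$, stop when $3m\mu\le\varepsilon$. Otherwise set $\mu:=\mu/(1+\theta)$, $M:=M/4$ and $W:=\max(1,W/2)$.

An *outer iteration* consists of the iterations with a common value of $\mu$. Let $x_\mu$ be a minimizer of $\varphi_\mu$, and put

$$\operatorname{gap}_\mu(y)=\varphi_\mu(y)-\varphi_\mu(x_\mu)=E_{x_\mu}(y),\qquad S_\mu=\{y:\operatorname{gap}_\mu(y)\le1\}.$$

**Lemma 4.1** *Suppose that Assumptions 3.1 hold and let $\mu_+=\mu/(1+\theta)$. If $\operatorname{gap}_\mu(y)\le\frac12$, then $y\in S_{\mu_+}$. Moreover, $w_M(S_{\mu_+})\le2w_M(S_\mu)$ for every positive semidefinite $M$.*

**Proof.** Let $E=\operatorname{gap}_\mu(y)$. We have

$$\varphi_{\mu_+}(y)-\varphi_{\mu_+}(x_\mu)=E+\theta\,(f(y)-f(x_\mu))/\mu.$$

By Lemma 3.2(ii) and $\sqrt{2E}\le\frac12+E$, the last term has modulus at most $\frac3{16}E+\frac1{32}$. In particular $\operatorname{gap}_{\mu_+}(x_\mu)\le\frac1{32}$. Hence

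$$\tfrac{13}{16}E-\tfrac1{32}\le\operatorname{gap}_{\mu_+}(y)\le\tfrac{19}{16}E+\tfrac1{16}.$$

The upper bound gives the first claim. The lower bound gives $E\le\sqrt2$ on $S_{\mu_+}$. By convexity, $S_{\mu_+}\subset x_\mu+\sqrt2\,(S_\mu-x_\mu)$. □

**Lemma 4.2** *Suppose that Assumptions 3.1 hold. Throughout Algorithm B, $x\in S_\mu$ and $w_M(S_\mu)\le W$. Whenever Step 3 is executed, $\operatorname{gap}_\mu(x)\le\frac12$.*

**Proof.** The first two properties hold initially, by Assumptions 3.1 and convexity. A displacement preserves them by Proposition 3.3. An update preserves them by Proposition 3.4(ii) with $\hat x=x_\mu$, since $M_+\preceq M+\gamma\gamma^\top/\gamma^\top\delta$.

In Step 3, let $u=x_\mu-x$ and $s=\|u\|_{M+G}$. Then

$$\operatorname{gap}_\mu(x)+E_x(x_\mu)=-\nabla\varphi_\mu(x)^\top u\le\nu s.$$

Lemma 3.2(i) gives $\|u\|_G\le\frac12+3\nu s\le\frac12+\frac s2$, while $\|u\|_M\le\sqrt W$. Thus $s\le3\sqrt W$ and $\operatorname{gap}_\mu(x)\le\frac12$. By Lemma 4.1, the two properties hold after Step 3. □

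**Theorem 4.3** *Suppose that Assumptions 3.1 hold. Algorithm B stops at a point $x\in F^\circ$ with $f(x)\le f^*+\varepsilon$, after $O(K^3n\sqrt m\,L_1)$ evaluations and linear systems.*

**Proof.** Identity (3.3), applied to $x_\mu$ and a solution, gives $f(x_\mu)-f^*\le m\mu$. In Step 3, Lemma 3.2(ii) gives $f(x)-f(x_\mu)\le2m\mu$. The final point therefore has the stated accuracy.

Consider any finite initial part of the run. It meets $J=O(\sqrt m\,L_1)$ outer iterations, and $\mu\ge\varepsilon/(6m)$ throughout. Let $U$ be the number of updates and $\Gamma$ the sum of the logarithms of their determinant ratios. Then $U\le\Gamma/\log2$ and $W\le1+3000K^2\Gamma$.

Let $\tau=(\mu_1/\mu+2m)^{-1}\ge\varepsilon/(8m\mu_1)$. For $z\in F$, the convexity of $f$ and the concavity of $c$ give

$$\operatorname{gap}_\mu(x_\mu+\tau(z-x_\mu))\le\tau\mu_1/\mu-m\log(1-\tau)\le1.$$

So $S_\mu$ contains a translate of $\tau F$. Step 3 lowers $\log\det M$ by $n\log4$. By (3.2),

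$$\Gamma\le nJ\log4+n\log(16n^2W/\tau^2).$$

For $a\ge1$ one has $n\log(1+a\Gamma)\le n\log(2na)+\Gamma/2$. It follows that $\Gamma=O(n\sqrt m\,L_1)$. By Proposition 3.4(i), the updates use $O(K\Gamma)$ evaluations.

Let $U_j$ be the number of updates in the $j$th outer iteration and $W_j$ the last value of $W$ in it. With $W_0=0$,

$$W_j\le1+\tfrac12W_{j-1}+2000K^2U_j,\qquad\text{so}\qquad\sum_jW_j\le2J+4000K^2U.$$

By Proposition 3.3, each displacement in that outer iteration lowers $\varphi_\mu$ by at least $1/(336KW_j)$. The gap starts at $1$ or less, so there are at most $336KW_j$ displacements. Their total number is $O(K^3n\sqrt m\,L_1)$. These bounds do not depend on the part of the run considered, so the algorithm stops. □

## 5 A regularized algorithm

Algorithm B may have to relearn $M$ after each small change of $\mu$. The next algorithm keeps what it has learned while $\mu$ is halved. To do so it works at a larger scale $\Delta$, and lets the gradient of $\varphi_\mu$ follow a controlled residual $r$.

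Let $q$ be an integer, $1\le q\le n$, such that all the differences $\nabla f(y)-\nabla f(x)$ and $\nabla c_{(i)}(y)-\nabla c_{(i)}(x)$ lie in one subspace of dimension at most $q$. The choice $q=n$ is always valid. Set

$$b=\sqrt{1+m/q},\qquad\Delta=2\cdot10^7K^2(q+m),\qquad\eta=\frac1{500\Delta}.$$

The matrix is $M=M_1+P$ with $P\succeq0$, and we write $\|r\|_*=\|r\|_{M^{-1}}$.

### 5.1 The proximal problem

A *state* is a triple $(x,r,\mu)$ with $x\in F^\circ$. Given $M$, it defines

$$\Psi(y)=\varphi_\mu(y)+\tfrac12\|r-M(y-x)\|_*^2=\varphi_\mu(y)+\tfrac12\|y-z\|_M^2,\qquad z=x+M^{-1}r.$$

Let $\hat x$ be the minimizer of $\Psi$, and put

$$\hat r=\nabla\varphi_\mu(\hat x)=M(z-\hat x),\qquad\chi=\Psi(x)-\Psi(\hat x).$$

Then

$$\chi=E_{\hat x}(x)+\tfrac12\|x-\hat x\|_M^2,\qquad\|\hat r-r\|_*=\|\hat x-x\|_M\le\sqrt{2\chi}. \tag{5.1}$$

When Algorithm S$_\mu$ returns $h$, a *move* replaces $(x,r)$ by $(x+h,r-Mh)$. A move leaves $\Psi$, $\hat x$ and $\hat r$ unchanged.

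**Lemma 5.1** *Suppose that Assumptions 3.1 hold.*

*(i) If $\nu\le\frac14$, then $\chi\le\nu^2$.*

*(ii) Starting from $\chi\le\frac1{64}$, a sequence of moves made with $\nu>\eta$ has length $O(K\log(1/\eta))$.*

*(iii) Suppose that $\nu\le2\eta$. Replace $r$ by $(1-t)r$ with $t\in[0,1]$, and make moves until $\nu\le\eta$. The final residual has norm at most $\|r\|_*+8\eta$.*

**Proof.** Put $Z=E_x(x+h)+\frac12\|h\|_M^2$. Lemma 3.2(i) gives $\|h\|_{M+G}\le\sqrt{2Z}+2Z$. For $\nu\le\frac14$,

$$\Psi(x+h)-\Psi(x)=g^\top h+Z\ge\tfrac12Z-\nu\sqrt{2Z}\ge-\nu^2.$$

This is (i).

By Proposition 3.3 and (i), each move in (ii) lowers $\chi$ by at least

$$\frac{\min(\nu,\frac14)^2}{10K}\ge\frac{\max(\chi,\eta^2)}{10K}.$$

This gives (ii).

For (iii), regard $\hat r$ as a function of $z$. The monotonicity of $\nabla\varphi_\mu$ gives

$$\|\hat r(z)-\hat r(z')\|_*^2\le(\hat r(z)-\hat r(z'))^\top(z-z').$$

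Hence $\hat r$ is nonexpansive from $\|\cdot\|_M$ to $\|\cdot\|_*$. Taking $z'=z-tM^{-1}\hat r(z)$ also shows that $\|\hat r(z')\|_*\le\|\hat r(z)\|_*$. The actual new center is $z-tM^{-1}r$. By (i) and (5.1), $\|\hat r(z)-r\|_*\le2\sqrt2\eta$, so the new $\hat r$ has norm at most $\|r\|_*+4\sqrt2\eta$. The final residual is within $\sqrt2\eta$ of it. □

### 5.2 Algorithm R

The algorithm stores a state $(\bar x,\bar r,\bar\mu)$, called the *checkpoint*, and a matrix $\bar P$. Initially the checkpoint is $(x_1,\nabla\varphi_{\mu_1}(x_1),\mu_1)$ and $P=\bar P=0$.

**ALGORITHM R** for solving (3.1) (one attempt)

1. Set the current state $(x,r,\mu)$ to the checkpoint.
2. Form a trial state as follows.
   - If $\|r\|_*>b$, take $(x,\,r-r/(16\|r\|_*),\,\mu)$. This is a *dual step*.
   - Otherwise, if fewer than $\lceil1/\theta\rceil$ barrier steps have been accepted in this attempt, take $(x,\,(1+\theta)r,\,\mu/(1+\theta))$. This is a *barrier step*.
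   - Otherwise go to Step 4.
3. From the trial state, apply Algorithm S$_\mu$ and make moves until one of two events occurs.
   - $\nu\le\eta$. Accept the resulting state as the current one and go to Step 2.
   - A pair is returned. Add $\gamma\gamma^\top/\gamma^\top\delta$ to $P$ and discard the trial. Go to Step 5 if this is update number $2q$ of the attempt, and to Step 2 otherwise.
4. *Success.* Stop if $\mu\Delta\le\varepsilon$. Otherwise make the current state the checkpoint, and set $\bar P:=P/4$, then $P:=\bar P$.
5. *Failure.* Keep the checkpoint and set $P:=\bar P+P/4$.

Increasing $M$ cannot increase $\nu$ or $\|r\|_*$, and dividing $P$ by four at most doubles them. Since $P\succeq\bar P$ always holds, every attempt starts with

$$\nu\le2\eta,\qquad\|r\|_*\le2b. \tag{5.2}$$

For the first checkpoint this follows from Assumptions 3.1. During an attempt $\bar\mu/3\le\mu\le\bar\mu$, and a success divides $\bar\mu$ by at least two.

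### 5.3 Complexity

Fix an attempt and put

$$S=\{y\in F:f(y)-f^*\le\bar\mu\Delta/6\},\qquad\zeta(y)=(f(y)-f^*)/\mu,\qquad w=4000K^2q\Delta.$$

The set $S$ contains every $y\in F$ with $\zeta(y)\le\Delta/6$, and $\zeta\le\Delta/2$ on $S$. If $w_P(S)\le2w$, then $w_M(S)\le W:=8100K^2q\Delta$. The choice of $\Delta$ ensures that

$$m+3b\sqrt W\le\Delta/12. \tag{5.3}$$

**Lemma 5.2** *Suppose that Assumptions 3.1 hold, that $w_P(S)\le2w$, and that a state satisfies $\chi\le\frac1{64}$ and $\|\hat r\|_*\le3b$. Then $\zeta(x)\le\Delta/6$, both $x$ and $\hat x$ belong to $S$, and $D_{\hat x}\le\Delta$ on $S$.*

**Proof.** Let $x^*$ be a solution. By (3.3), $\zeta(\hat x)\le m+3b\|\hat x-x^*\|_M$. Contracting $\hat x$ towards $x^*$ until it lies in $S$ shows that

$$\|\hat x-x^*\|_M\le\sqrt W\max(1,6\zeta(\hat x)/\Delta).$$

With (5.3), this gives $\zeta(\hat x)\le\max(\Delta/12,\zeta(\hat x)/2)$. Hence $\zeta(\hat x)\le\Delta/12$. By (5.1) and Lemma 3.2(ii),

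$$\zeta(x)\le\Delta/12+b+\sqrt m+1\le\Delta/6.$$

Finally, for $y\in S$, (3.3) gives $D_{\hat x}(y)\le\zeta(y)+3b\sqrt W+m\le\Delta$. □

**Proposition 5.3** *Suppose that Assumptions 3.1 hold and that an attempt starts with $w_P(S)\le w$. Then $w_P(S)\le2w$ throughout the attempt. Every current state satisfies $\zeta(x)\le\Delta/6$, and at most $27\Delta/b$ dual steps are accepted.*

**Proof.** We prove by induction that $w_P(S)\le2w$ and that the current state satisfies

$$\nu\le2\eta,\qquad\|r\|_*\le2b+\tfrac12. \tag{5.4}$$

This is true initially by (5.2). As long as it holds, Lemma 5.2 applies to the current state.

*Trials and updates.* A dual step changes $g$ by a vector of norm $\|\cdot\|_*$ equal to $\frac1{16}$. A barrier step replaces $g$ by $(1+\theta)g+\theta A^\top C^{-1}e$, and $\|A^\top C^{-1}e\|_{(M+G)^{-1}}\le\sqrt m$. In either case the trial state has $\nu\le\frac18$. Therefore $\chi\le\frac1{64}$ throughout the trial, and $\hat r$ is within $\frac15$ of the initial trial residual. In particular $\|\hat r\|_*\le3b$.

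Lemma 5.2 and Proposition 3.4(ii) now show that an update increases $w_P(S)$ by at most $2000K^2\Delta$. There are at most $2q$ updates, so $w_P(S)\le2w$. An update leaves the current state unchanged and preserves (5.4).

*The number of dual steps.* On the current states, consider

$$\Pi=\Psi(x)-f^*/\mu=\zeta(x)-\sum_i\log c_{(i)}(x)+\tfrac12\|r\|_*^2.$$

Neither moves nor updates increase $\Pi$. An accepted dual step lowers it by at least $\frac b{16}-\frac1{512}\ge\frac b{17}$. An accepted barrier step raises it by at most $\theta\zeta(x)+2\theta b^2\le\theta\Delta$. The barrier steps together thus raise it by at most $\frac{17}{16}\Delta$.

Let the index $0$ refer to the start of the attempt. For every current state, $\mu\le\bar\mu$ and $x,\hat x_0\in S$. By convexity,

$$\Pi\ge\varphi_{\bar\mu}(x)-f^*/\bar\mu\ge\varphi_{\bar\mu}(\hat x_0)-f^*/\bar\mu-3b\sqrt W.$$

On the other hand, $\Pi_0\le\varphi_{\bar\mu}(\hat x_0)-f^*/\bar\mu+\frac92b^2+\frac1{64}$. Hence $\Pi\ge\Pi_0-\Delta/2$. The number of dual steps accepted so far is therefore at most $17(\frac{17}{16}+\frac12)\Delta/b\le27\Delta/b$.

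*The residual.* After an accepted barrier step,

$$\|r\|_*\le\tfrac{17}{16}b+\tfrac15+\sqrt2\eta\le2b.$$

By Lemma 5.1(iii), each accepted dual step adds at most $8\eta$. The next accepted state thus satisfies

$$\|r\|_*\le2b+8\eta(27\Delta+1)\le2b+\tfrac12,$$

and it has $\nu\le\eta$. This completes the induction. □

**Theorem 5.4** *Suppose that Assumptions 3.1 hold. Algorithm R stops at a point $x\in F^\circ$ with $f(x)\le f^*+\varepsilon$, after*

$$O\big(K^3\sqrt{q(q+m)}\;L_1\log(K(q+m))\big)$$

*evaluations and linear systems.*

**Proof.** Every attempt starts with $w_{\bar P}(S)\le w/2$ and $w_P(S)\le w$. This is clear for the first one. By Proposition 5.3, an attempt ends with $w_{P/4}(S)\le w/2$. After a success $S$ shrinks, and after a failure it is unchanged, so both bounds persist. Proposition 5.3 also gives the final accuracy.

There are $O(L_1)$ successes. To count the failures, consider

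$$\log(\det M/\det M_1)=\log\det(I+4n^2P).$$

The matrix $P$ has rank at most $q$, so this quantity falls by at most $q\log4$ at the end of an attempt. It rises by at least $2q\log3$ during a failed attempt, by Proposition 3.4(i).

Every checkpoint has $\bar\mu\Delta\ge\varepsilon$. Hence $S$ contains $x^*+\tau(F-x^*)$, where $x^*$ is a solution and $\tau=\varepsilon/(6\mu_1)$. By (3.2),

$$\log\det(I+4n^2P)\le q\log(1+16n^2W/\tau^2)=O(qL_1).$$

Since $9>4$, there are $O(L_1)$ failures. The logarithms of the determinant ratios of all updates then sum to $O(qL_1)$, so the updates use $O(KqL_1)$ evaluations.

An attempt contains at most

$$27\Delta/b+\lceil1/\theta\rceil+2q=O\big(K^2\sqrt{q(q+m)}\big)$$

trials. By Lemma 5.1(ii), each trial contains $O(K\log(K(q+m)))$ moves. Multiplying these bounds by the number of attempts gives the result. □

## 6 The overall algorithm

### 6.1 Infeasible starting points

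We return to (1.1), with $X=\{x:\|x-x_0\|_\infty\le R\}$. Let $f^*$ be its optimal value, equal to $+\infty$ if it is infeasible. As in [1], we shift the constraints and penalize the shift. One scalar shift suffices, and the penalty parameter can be fixed in advance because only its logarithm enters the bounds.

**Theorem 6.1** *Suppose that $f$ and the $-c_{(i)}$ are $K$-regular, and that $|f-f(x_0)|\le V$ and $|c_{(i)}|\le V$ on $X$. Let $q$ be as in Section 5, let $0<\varepsilon\le V$, and put $L=\log(2K(n+m)V/\varepsilon)$. Applied to Problem (6.1) below, Algorithms B and R either certify that (1.1) is infeasible or return $x\in X$ with*

$$f(x)\le f^*+\varepsilon,\qquad c(x)\ge-\varepsilon e.$$

*The numbers of evaluations and linear systems are, respectively,*

$$O\big(K^3n\sqrt{n+m}\;L\big)\qquad\text{and}\qquad O\big(K^3\sqrt{q(n+m)}\;L\log(2K(n+m))\big).$$

*In particular, these bounds hold with $K=k^2$ when $f$ and the $-c_{(i)}$ are convex polynomials of degree at most $2k$.*

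**Proof.** Put $\sigma=1+2V/\varepsilon$ and $\bar s=24(n+1)(m+1)V$. With $x=x_0+R\xi$, consider the problem in $(\xi,t)\in\mathbb R^{n+1}$

$$\min\ f(x)+\sigma\bar s\,t,\qquad c(x)/\bar s+te\ge0,\qquad0\le t\le1,\qquad-e\le\xi\le e. \tag{6.1}$$

It has $m+2n+2$ constraints. Its data are $K$-regular, and $q$ is unchanged. Its feasible set contains the ball of radius $\frac14$ about $(0,\frac12)$. That set lies within distance $n+1$ of the strictly feasible point $(0,t_1)$, where $t_1=(m+1)/(m+2)$.

By convexity, $R\|\nabla f(x_0)\|\le V$ and $R\|\nabla c_{(i)}(x_0)\|\le2V$. At $(0,t_1)$, the gradient of the logarithmic terms would vanish if $c$ were zero. We have $t_1\ge\frac12$ and $|c_{(i)}(x_0)|/\bar s\le\frac14$, so its $\xi$ and $t$ components each have norm at most $8mV/\bar s$. Its norm is therefore at most $1/(2(n+1))$. Assumptions 3.1 then hold for (6.1) with

$$\mu_1=2(n+1)(V+\sigma\bar s),$$

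and the corresponding $L_1$ is $O(L)$. Theorems 4.3 and 5.4 give the counts.

Let $s=\bar st$ at the returned point, so that $c(x)\ge-se$. If (1.1) is feasible, the value of (6.1) is at most $f^*$, and

$$f(x)+\sigma s\le f^*+\varepsilon.$$

Since $f^*-f(x)\le2V$, this forces $s\le\varepsilon$. Thus $s>\varepsilon$ certifies infeasibility, and otherwise $x$ has the stated properties. □

### 6.2 A lower bound

The last result combines the classical argument for quadratics [14] with a perturbation that makes Hessians uninformative.

**Theorem 6.2** *Let $n\ge2$ and $X=[-1,1]^n$. Consider a deterministic method that obtains $f$, $\nabla f$ and $\nabla^2f$ at fewer than $\lfloor n/2\rfloor$ points and then returns a point. There is a $4000$-regular $C^2$ function $f$, with $0\le f\le5n$ on $X$ and $\min_Xf=0$, whose value at the returned point is at least $2/n^2$.*

**Proof.** Let $k=\lfloor n/2\rfloor$. We may assume that the queries are $x_1,\dots,x_{k-1}$ and that the output is $x_k$. When $x_i$ is produced, choose a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to $x_1,\dots,x_i$. Put

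$$p_1(x)=k^{-1/2}-v_1^\top x,\qquad p_j(x)=(v_{j-1}-v_j)^\top x\quad(2\le j\le k),\qquad f_0=\tfrac12\sum_jp_j^2.$$

The value and gradient of $f_0$ at $x_i$ depend only on $v_1,\dots,v_i$. We answer with these and with the zero Hessian. Since $\sum_jp_j(x_k)=k^{-1/2}$, we have $f_0(x_k)\ge1/(2k^2)\ge2/n^2$. Also $f_0\le5n$ on $X$, and $f_0$ vanishes at $k^{-1/2}\sum_jv_j\in X$.

It remains to realize these answers by a regular function. Let $T$ consist of $0$ and all the numbers $p_j(x_i)$. Choose $\tau>0$ so that distinct points of $T$ are more than $4\tau$ apart. Define

$$\psi(s)=\tfrac12s^2\max(0,1-s^2)^4,\qquad\phi(t)=\tfrac12t^2-\tau^2\sum_{a\in T}\psi\Big(\frac{t-a}\tau\Big).$$

At each $a\in T$ one has $\phi(a)=a^2/2$, $\phi'(a)=a$ and $\phi''(a)=0$. For $s=(t-a)/\tau\in[-1,1]$,

$$\phi''(t)=s^2\,(24-90s^2+112s^4-45s^6),$$

and the bracket lies between $0.4$ and $24$. Therefore $0.4\,u\le\phi''\le24\,u$, where $u(t)=\min(1,\operatorname{dist}(t,T)^2/\tau^2)$.

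An interval of length at most $2\tau$ comes within $\tau$ of at most one point of $T$. If there is such a point, then on the quarter of the interval farthest from it, $u$ is at least a quarter of its maximum on the interval. The mean of $u$ is thus at least $\frac1{16}$ of that maximum. A longer interval splits into pieces of length between $\tau$ and $2\tau$, and on each piece $\max u\ge\frac14$. So on every interval the mean of $u$ is at least $\frac1{64}$ of its maximum, and $\phi$ is $3840$-regular.

By Proposition 2.2, so is $f=\sum_j\phi(p_j)$. It satisfies $0\le f\le f_0$, it agrees with all the answers, and $f(x_k)=f_0(x_k)$. □

On these problems, with $\varepsilon=1/n^2$, Theorem 6.1 gives $O(n\log^2n)$ evaluations for Algorithm R. Up to logarithmic factors, exact Hessians cannot improve on it.
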